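# Convexity Saves Exactly One Dimension in Swap Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner has small swap regret if no relabelling of its actions would have saved it much loss. For convex Lipschitz losses on an interval, the best swap regret over $T$ rounds is $\sqrt T$ up to logarithms. We find the best exponent of $T$ on the cube in every dimension $d\ge2$. It is $d/(d+1)$ for convex Lipschitz losses, and $(d+1)/(d+3)$ if the losses are also smooth. These improve the known exponents $(d+1)/(d+2)$ and $(d+2)/(d+4)$, which we show are exact without convexity. For smooth and strongly convex losses, we show that the known exponent $d/(d+2)$ cannot be lowered uniformly over the condition number. All the lower bounds come from one oblivious adversary. It sweeps the cube at several scales, turns the direction of the sweep slightly at each scale, and ends each sweep without warning.

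## 1 Introduction

A learner who acts repeatedly can audit its record one action at a time. For each action it used, it asks whether another would have done better on those same rounds. The total saving is its swap regret. Players with small swap regret approach a correlated equilibrium, and a forecaster with small swap regret under the squared loss is calibrated (Foster and Vohra, 1997; Blum and Mansour, 2007).

Many actions, such as prices and allocations, are points of a continuous set. A learner can confine itself to a grid, and it then faces two costs. A coarse grid misses the best action. A fine grid leaves each point with few rounds, so noise alone makes some relabelling look profitable. Fishelson et al. (2025) balance these costs in $d$ dimensions and obtain the upper bounds in Table 1. Hu, Schneider and Wu (2026) show that convex losses allow more on the line, where they lower the exponent from $2/3$ to the optimal $1/2$. This left the optimal rates open from two dimensions on. We know of no published lower bound above $\sqrt T$ for convex losses in a fixed dimension.

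**Table 1.** Exponents of $T$ for $d\ge2$. All losses are Lipschitz. The last entry is the limit as the condition number grows.

| losses | earlier upper bound | optimal exponent |
|---|---|---|
| convex | $(d+1)/(d+2)$ | $d/(d+1)$ |
| convex and smooth | $(d+2)/(d+4)$ | $(d+1)/(d+3)$ |
| arbitrary | $(d+1)/(d+2)$ | $(d+1)/(d+2)$ |
| smooth | $(d+2)/(d+4)$ | $(d+2)/(d+4)$ |
| strongly convex and smooth | $d/(d+2)$ | $d/(d+2)$ |

The obstacle to a lower bound is that swap regret judges only totals. A learner may play a point that lies too far left today, and play it again when it lies too far right. The two errors cancel, so a small total need not mean that any single round was played well. We build losses on which this cancellation fails.

1. **A faster rate for convex losses.** Theorem 1 improves the upper bound in every dimension above one.
2. **The best attainable rate.** Theorem 2 matches it, and also matches the known bounds without convexity. Both theorems cover every degree of smoothness between Lipschitz and smooth.
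3. **The limit of strong convexity.** Theorem 3 shows that no exponent below $d/(d+2)$ holds for all smooth and strongly convex losses.

## 2 Problem setup

The actions form the cube $\mathcal K=[-1,1]^d$, and $|\cdot|$ is the Euclidean norm. In round $t$ the learner picks a finitely supported distribution $\pi_t$ on $\mathcal K$, possibly at random. The adversary picks a loss $\ell_t$ knowing the earlier rounds but not the learner's current coins. The learner then sees $\ell_t$. An adversary is oblivious if it draws all its losses before play starts.

Informally, the parameter $s$ below says that a grid of spacing $\delta$ costs about $\delta^s$ per round.

**Definition 1 (Three classes of losses).** Let $\mathcal L_1$ be the class of 1-Lipschitz functions on $\mathcal K$. For $s\in(1,2]$, let $\mathcal L_s$ contain the differentiable members of $\mathcal L_1$ with $|\nabla\ell(p)-\nabla\ell(p')|\le|p-p'|^{s-1}$. Let $\mathcal C_s$ contain the convex members of $\mathcal L_s$. For $\mu\in(0,1]$, let $\mathcal S_\mu$ contain the $\mu$-strongly convex members of $\mathcal L_2$.

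**Definition 2 (Swap regret).** The swap regret is
$$R_T=\sup_{\phi:\mathcal K\to\mathcal K}\ \sum_{t=1}^T\sum_p\pi_t(p)\bigl(\ell_t(p)-\ell_t(\phi(p))\bigr).$$
For a class $\mathcal H$, the minimax swap regret $R_T(\mathcal H)$ is the infimum over learners of the supremum of $\mathbb ER_T$ over adversaries with losses in $\mathcal H$.

**Conventions.** A random point mass $\pi_t$ gives the swap regret of realized actions. A deterministic $\pi_t$ gives the full swap regret of Fishelson et al. (2025). Every bound below holds under both conventions.

### 2.1 The learner and the adversary

The learner keeps a weight for each possible swap and plays so that the total weight cannot grow in expectation. Each grid point has its own learning rate. Appendix A.1 sets the parameters and shows that the first step is always feasible.

**Algorithm 1 (The learner).** Take a grid $\mathcal G$, a finite set $\mathcal N$ of targets, rates $\eta_p>0$ and a tolerance $\epsilon'$. Set $W(p,u)=1$ on $\mathcal G\times\mathcal N$, and write $Y_\ell(p,u)=\ell(p)-\ell(u)-\epsilon'$. In each round do the following.

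1. Find a distribution $\bar\pi$ on $\mathcal G$ such that every $\ell$ in the class satisfies $\sum_{p,u}\bar\pi(p)W(p,u)\bigl(e^{\eta_pY_\ell(p,u)}-1\bigr)\le0$.
2. Let $\pi_t$ be $\bar\pi$, or a point mass drawn from $\bar\pi$.
3. Multiply each $W(p,u)$ by $\exp\bigl(\eta_p\pi_t(p)Y_{\ell_t}(p,u)\bigr)$.

The adversary walks through a tree of nested boxes. Each leaf has a loss that is smallest in its box, and Appendix A.2 constructs these losses.

**Algorithm 2 (The adversary).** Take a tree of depth $L$ in which every inner node has $n$ ordered children. Start by visiting the root.

1. To visit a leaf, play its loss for $\tau$ rounds. In each round add $-\xi_tp_d/2$, where $\xi_t$ is a fresh uniform sign.
2. To visit an inner node, visit its children in order. After the $i$th child, end the visit with probability $1/(n-i+1)$.

## 3 The three rates

Intuitively, noise hurts only when two distant actions are both nearly optimal. For a convex loss the whole segment between them is then nearly optimal. A long segment must cross one of a few fixed hyperplanes, so the learner can spend its noisy rounds on a set of dimension $d-1$.

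**Theorem 1 (Upper bounds).** Fix $d\ge1$, $s\in[1,2]$ and $\mu\in(0,1]$. For $T\ge2$, Algorithm 1 gives
$$R_T(\mathcal C_s)\le C\,T^{\frac{d-1+s}{d-1+2s}}\log^2T,\qquad R_T(\mathcal L_s)\le C\,T^{\frac{d+s}{d+2s}}\log T,\qquad R_T(\mathcal S_\mu)\le\frac C\mu\,T^{\frac d{d+2}}\log T,$$
where $C$ depends only on $d$.

The first bound is the new one, and at $d=1$ it recovers the exponent of Hu, Schneider and Wu (2026). The exponents in the second bound for $s\in\{1,2\}$, and in the third, are those of Fishelson et al. (2025).

Intuitively, the learner can cancel an error at a point only with gradients that arrive there later. Our adversary confines the later gradients of each scale to a narrow cone, and each cone lies outside the sum of the coarser ones. An error that only the current scale can cancel survives if that scale's sweep ends early. Any other error passes to the next coarser scale with a constant fraction of its size. The learner must therefore follow the minimizer from leaf to leaf, and so it pays for noise at a great many points.

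**Theorem 2 (Lower bounds with and without convexity).** Fix $d\ge2$, $s\in[1,2]$ and $\zeta>0$. There is $c>0$ such that, for all large $T$,
$$R_T(\mathcal C_s)\ge c\,T^{\frac{d-1+s}{d-1+2s}-\zeta}\qquad\text{and}\qquad R_T(\mathcal L_s)\ge c\,T^{\frac{d+s}{d+2s}-\zeta}.$$
An oblivious adversary attains both bounds.

Intuitively, strong convexity rules out distant pairs of good actions, so the noise acts only within a leaf. The adversary can still fill all $d$ dimensions with leaves.

**Theorem 3 (Lower bound under strong convexity).** Fix $d\ge2$ and $\zeta>0$. There are $c,\mu_0>0$ such that $R_T(\mathcal S_\mu)\ge c\,T^{d/(d+2)-\zeta}$ for all $\mu\le\mu_0$ and all large $T$. An oblivious adversary attains the bound.

The constant $\mu_0$ does not depend on $T$. So every exponent below $d/(d+2)$ fails on a class with a fixed condition number. For the other two classes, letting $\zeta$ tend to zero in Theorem 2 and applying Theorem 1 gives the exact exponents.

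**Corollary 1 (Minimax exponents).** For $d\ge2$ and $s\in[1,2]$,
$$R_T(\mathcal C_s)=T^{\frac{d-1+s}{d-1+2s}+o(1)}\qquad\text{and}\qquad R_T(\mathcal L_s)=T^{\frac{d+s}{d+2s}+o(1)}.$$

Convex losses in dimension $d+1$ thus have the same exponent as arbitrary losses of equal smoothness in dimension $d$.

## 4 Related work

**Finite and high-dimensional action sets.** Blum and Mansour (2007) reduce swap regret to external regret on finitely many actions, and Ito (2020) proves a matching lower bound. Dagan et al. (2024) and Peng and Rubinstein (2024) give reductions for large action sets, with lower bounds in which the adversary walks through a tree. Daskalakis et al. (2024) embed such a tree in a space whose dimension grows with the horizon. We take the walk through a tree from this line of work. In a fixed dimension the nodes cannot have nearly orthogonal directions, and our turning cones take the place of that orthogonality.

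**Continuous actions in a fixed dimension.** The closest work is that of Fishelson et al. (2025) and Hu, Schneider and Wu (2026). The use of all dyadic scales at once in Theorem 1 follows the multi-scale binning of the latter. Our minimax step follows Hart's proof of calibration (Hart, 2025). Rivkin et al. (2026) study the swap regret of agents who respond to forecasts in several dimensions. These papers leave the exponents of Table 1 undetermined.

**Lower bounds for calibration.** Qiao and Valiant (2021) and Qiao and Zheng (2024) stop early to keep a forecaster from cancelling its errors. Dagan et al. (2025) show that on the line such cancellation beats the rate of a fixed grid. Collina et al. (2026) prove multicalibration lower bounds by forcing nearly honest forecasts and then charging them for noise. We use both early stopping and this split. Our learner sees no contexts or groups, so the shape of the losses has to enforce honesty.

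## 5 Limitations and broader impacts

The lower bounds lose a factor $T^\zeta$, and their constants deteriorate quickly as $d$ grows or $\zeta$ shrinks. They need a plane in which to turn the cones, so they say nothing about $d=1$. They also use the freedom to shape a loss, and they do not cover linear losses or the squared loss. We do not determine the exponent for a given condition number, or for strongly convex losses that are not smooth. We make no claim about the running time of Algorithm 1.

**Broader impacts.** The results concern the worst case. They limit what swap regret can certify about an algorithm that sets several continuous quantities at once, and they do not predict its behaviour on typical data.

## 6 Conclusion

From two dimensions on, the average swap regret for convex Lipschitz losses falls as $T^{-1/(d+1)+o(1)}$ at best, and without convexity it falls as $T^{-1/(d+2)+o(1)}$. Cancelling old errors cannot improve either exponent. It remains open whether the factor between our upper and lower bounds can be reduced to a power of $\log T$.

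## References

- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
- N. Collina, J. Lu, G. Noarov and A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.
- Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0. *STOC*, 2024.
- Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg and P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. *STOC*, 2025.
- C. Daskalakis, G. Farina, N. Golowich, T. Sandholm and B. H. Zhang. A lower bound on swap regret in extensive-form games. Preprint, 2024.
- M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider and Y. Teng. Full swap regret and discretized calibration. *ALT*, 2025.
- D. P. Foster and R. V. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 1997.
- S. Hart. Calibrated forecasts: The minimax proof. In *Matching, Dynamics and Games for the Allocation of Resources*. Springer, 2025.
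- L. Hu, J. Schneider and Y. Wu. Near-optimal swap regret minimization for convex losses. arXiv:2602.08862, 2026.
- S. Ito. A tight lower bound and efficient reduction for swap regret. *NeurIPS*, 2020.
- B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
- M. Qiao and G. Valiant. Stronger calibration lower bounds via sidestepping. *STOC*, 2021.
- M. Qiao and L. Zheng. On the distance from calibration in sequential prediction. *COLT*, 2024.
- J. Rivkin, R. N. Deo-Campo Vuong, R. Kleinberg, C. Onyeze, E. Sinanaj and É. Tardos. Improved multi-dimensional forecasting for swap regret. arXiv:2606.29533, 2026.

## A Full proofs

### A.1 Proof of Theorem 1

Let $\delta\le1$ be a power of two and let $\mathcal G=\mathcal K\cap\delta\mathbb Z^d$. Put $\epsilon=\delta^s$, with $s=2$ for $\mathcal S_\mu$, and $\epsilon'=(2d+4)\epsilon$. Let $\mathcal N$ be a $1/T$-net of $\mathcal K$ with $\log|\mathcal N|\le C\log T$. For $p\in\mathcal G$, let $r(p)$ be the largest power of two $r\in[\delta,1]$ such that some coordinate of $p$ lies in $r\mathbb Z$. The rates are
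$$\eta_p=\frac{\epsilon}{2d\,r(p)}\ \text{ for }\mathcal C_s,\qquad\eta_p=\frac\epsilon{2d}\ \text{ for }\mathcal L_s,\qquad\eta_p=\frac\mu2\ \text{ for }\mathcal S_\mu.$$

**A safe point.** We show that every $\ell$ in the class has a point $p\in\mathcal G$ with
$$\ell(p)-\ell(u)+\frac{\eta_p}2|p-u|^2\le\epsilon'\qquad\text{for all }u\in\mathcal K.\tag{1}$$
Every $x\in\mathcal K$ is the mean of a random corner of its grid cell that agrees with $x$ in all coordinates already on the grid. The Lipschitz bound for $s=1$, or Taylor's bound for $s>1$, shows that some such corner $p$ has $\ell(p)\le\ell(x)+d\epsilon$. Call it a rounding of $x$. Let $q$ minimize $\ell$.

For $\mathcal L_s$, a rounding of $q$ satisfies (1), since $|p-u|^2\le4d$. For $\mathcal S_\mu$ it does too, since
$$\frac\mu4|p-u|^2\le\frac\mu2|u-q|^2+\frac\mu2d\delta^2\le\ell(u)-\ell(q)+d\epsilon.$$

For $\mathcal C_s$, let $U=\{x:\ell(x)\le\ell(q)+\epsilon\}$ have diameter $w$ in the maximum norm. Let $r$ be the largest power of two in $[\delta,1]$ with $r\le w$, or $r=\delta$ if there is none. Then $w\le2r$. If $r\le w$, the convex set $U$ contains a point with a coordinate in $r\mathbb Z$, and we let $p$ be a rounding of that point. Otherwise we let $p$ be a rounding of $q$. In both cases
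$$r(p)\ge r,\qquad|p-q|_\infty\le3r,\qquad\ell(p)\le\ell(q)+(d+1)\epsilon.$$
Every point farther than $2r$ from $q$ in the maximum norm lies outside $U$. Convexity along the segment from $q$ to $u$ therefore gives $\ell(u)-\ell(q)\ge\epsilon|u-q|_\infty/(2r)-\epsilon$. Since $|p-u|^2\le2d|p-u|_\infty$,
$$\frac{\eta_p}2|p-u|^2\le\frac{\epsilon|p-u|_\infty}{2r}\le\ell(u)-\ell(q)+\frac52\epsilon,$$
and (1) follows.

**The first step is feasible.** Take any finite mixture of losses from the class. Its mean lies in the class, so it has a point $p$ satisfying (1). Under the mixture, $\ell(p)-\ell(u)$ has absolute value at most $|p-u|$. Hoeffding's lemma and (1) give $\mathbb Ee^{\eta_pY_\ell(p,u)}\le1$ for every $u$. So against every mixture, some point mass makes the expected sum in step 1 nonpositive. The minimax theorem on the simplex over $\mathcal G$ gives $\bar\pi$.

**The regret.** If the learner samples from $\bar\pi$, the total weight is a supermartingale. If it plays $\bar\pi$, the total weight never grows, because $e^{ax}\le1+a(e^x-1)$ for $a\in[0,1]$. By Jensen's inequality the final weights satisfy $\mathbb E\max_{p,u}\log W(p,u)\le\log(|\mathcal G||\mathcal N|)$. Moving every swap target to $\mathcal N$ changes the regret by at most one, so
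$$\mathbb ER_T\le\epsilon'T+1+\log(|\mathcal G||\mathcal N|)\sum_{p\in\mathcal G}\frac1{\eta_p}.$$
At most $d\,3^d\delta^{1-d}/r$ grid points have a coordinate in $r\mathbb Z$. Hence $\sum_pr(p)\le C\delta^{1-d}\log(2/\delta)$. The sum of the inverse rates is thus at most $C\delta^{1-d-s}\log(2/\delta)$ for $\mathcal C_s$, at most $C\delta^{-d-s}$ for $\mathcal L_s$, and at most $C\delta^{-d}/\mu$ for $\mathcal S_\mu$. Take $\delta$ within a factor of two of $T^{-1/(d-1+2s)}$, $T^{-1/(d+2s)}$ and $T^{-1/(d+2)}$ respectively. ∎

### A.2 The tree and its losses

Fix $d\ge2$ and a depth $L\ge1$. From here on, $c$, $C$ and the constants in $\asymp$ depend only on $d$ and $L$. We work in rescaled coordinates $z\in\mathbb R^d$ in which a leaf has unit size. Put
$$\theta=\frac1L,\qquad\omega=\sin\frac\theta8,\qquad\gamma=\frac14\sin\frac\theta4,\qquad\Gamma=\frac{8\sqrt d}\omega,\qquad\Lambda=\frac{8\sqrt d}{\omega^2}.$$

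**The cones.** For $1\le m\le L$, let $v_m=\cos(m\theta)e_1+\sin(m\theta)e_d$. Let $K_m$ be the closed convex cone of vectors within angle $\theta/4$ of $v_m$. Let $K_{<m}=K_1+\dots+K_{m-1}$, with $K_{<1}=\{0\}$. Let $Z_m$ be the wide cone of vectors within angle $\pi/2-\theta/8$ of $v_m$. Its dual cone consists of the vectors within angle $\theta/8$ of $v_m$.

**Lemma 1 (Separation).** Every $x\in\mathbb R^d$ has distance at least $\gamma|x|$ from $K_m$ or from $K_{<m}$.

*Proof.* Let $y=-\sin((m-\tfrac12)\theta)e_1+\cos((m-\tfrac12)\theta)e_d$. Then $\langle y,v_j\rangle=\sin((j-m+\tfrac12)\theta)$. So $\langle y,x'\rangle\ge4\gamma|x'|$ on $K_m$, and $\langle y,x'\rangle\le0$ on $K_{<m}$. If a unit vector were within $\gamma$ of both sets, its nearest point $x'\in K_m$ would satisfy $4\gamma(1-\gamma)\le\langle y,x'\rangle\le2\gamma$. This is impossible since $\gamma\le1/4$. ∎

**The boxes.** Take a large integer $k$ and let $a_m=(2\Gamma k)^{L-m}$ for $0\le m\le L$. We use two shapes of tree.

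- The *flat* tree has $d'=d-1$, $b_m=L-m$ and $h_m=1$.
- The *solid* tree has $d'=d$ and $b_m=h_m=a_m$.

A node $A$ at level $m$ has a centre $c_A$, a box $Q_A$ and a halo $H_A$, where
$$Q_A=c_A+[-a_m,a_m]^{d-1}\times[-b_m,b_m],\qquad H_A=\{z:\operatorname{dist}(z,Q_A)\le h_m\}.$$
The root has level zero and centre zero. A node $P$ at level $m-1$ has $n=k^{d'}$ children, with centres
$$c_P+\Gamma a_m\bigl(\{1,\dots,k\}^{d'}\times\{0\}^{d-d'}\bigr).$$
We order them by increasing inner product with $v_m$ and break ties arbitrarily.

The halo of a node at level $m$ lies in $c_A+[-2a_m,2a_m]^d$, so it lies within distance $2\sqrt d\,a_m$ of $c_A$. It also lies in the parent's box, since $\Gamma ka_m+2a_m\le a_{m-1}$ and, in the flat tree, $b_m+h_m=b_{m-1}$. Hence halos are nested along each path, and halos at one level are disjoint.

**The losses.** Let $\varphi$ on $[0,\infty)$ have $\varphi(0)=0$ and one of two derivatives. The *Huber* profile has $\varphi'(x)=\min(x,1)$. The *quadratic* profile has $\varphi'(x)=x$, and we use it only with the solid tree. In both cases $\varphi'$ is concave and nondecreasing.

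For a closed convex set $X$, the function $\varphi(\operatorname{dist}(z,X))$ is convex. Its gradient is $z-\Pi_X(z)$, where $\Pi_X$ is the projection, clipped to the unit ball for the Huber profile. This gradient is 1-Lipschitz and has norm $\varphi'(\operatorname{dist}(z,X))$.

For a leaf with path $A_0,\dots,A_L$ from the root, put
$$X_0=Q_{A_0},\qquad X_{2m-1}=Q_{A_m}+Z_m,\quad X_{2m}=Q_{A_m}\quad(1\le m\le L),\qquad X_{2L+1}=\{c_{A_L}\}.$$
The function of the leaf is
$$F(z)=\sum_{j=0}^{2L+1}\Lambda^{2L+1-j}\,\varphi\bigl(\operatorname{dist}(z,X_j)\bigr).$$
It is convex, and it is 1-strongly convex for the quadratic profile. Every $X_j$ contains $c_{A_L}$. So if term $j$ has weight $\lambda$, the gradients of all later terms have total norm at most
$$\frac{2\lambda}\Lambda\,\varphi'(|z-c_{A_L}|).\tag{2}$$

For $z\notin Q_A$, let $u_A(z)$ be the unit vector from $z$ toward $\Pi_{Q_A}(z)$. We count a leaf as lying under itself.

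**Lemma 2 (Gradients).** Let $F$ be the function of a leaf, and let $C_0=4\sqrt d\,\Lambda^{2L+1}$.

(a) If the leaf lies under $A$ and $z\notin H_A$, then $\langle-\nabla F(z),u_A(z)\rangle\ge1$.

(b) If $A$ has level $m\ge1$, the leaf lies under a later sibling of $A$, and $z\in H_A$, then $-\nabla F(z)\in K_m$.

(c) The gradient $\nabla F$ is $C_0$-Lipschitz. Its norm is at most $C_0$ on the leaf's halo, and everywhere for the Huber profile.

*Proof.* For (a), let $A$ have level $m$ and let $r=\operatorname{dist}(z,Q_A)>h_m$. The terms with $j<2m$ are convex, nonnegative and zero on $Q_A$, so each contributes at least zero. Term $2m$, of weight $\lambda\ge\Lambda$, contributes $\lambda\varphi'(r)$, and $\varphi'(r)\ge1$.

We also have $\varphi'(|z-c_{A_L}|)\le3\sqrt d\,\varphi'(r)$. In the flat tree both derivatives equal one. In the solid tree $|z-c_{A_L}|\le r+2\sqrt d\,a_m\le3\sqrt d\,r$. By (2), the total is at least $\lambda\varphi'(r)(1-6\sqrt d/\Lambda)\ge1$.

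For (b), let $A'$ be the later sibling and let $D=|c_A-c_{A'}|\ge\Gamma a_m$. The point $z$ lies in the parent's box, so the terms with $j<2m-1$ have zero gradient. The order of the children gives $\langle v_m,c_A-c_{A'}\rangle\le0$. So $c_A-c_{A'}$ makes an angle of at least $\theta/8$ with every nonzero vector of $Z_m$, and
$$\operatorname{dist}(z,Q_{A'}+Z_m)\ge\omega D-4\sqrt d\,a_m\ge\frac{\omega D}2.$$

Let term $2m-1$ have weight $\lambda$. Its negative gradient lies in the dual cone of $Z_m$, so it is within angle $\theta/8$ of $v_m$. Its norm is at least $\lambda\varphi'(\omega D/2)\ge\lambda\omega\varphi'(2D)/4$. Since $|z-c_{A_L}|\le2D$, (2) bounds the later terms by a fraction $8/(\omega\Lambda)\le\omega$ of that norm. They turn the vector by at most a further $\theta/8$, which proves (b).

For (c), the weights sum to at most $2\Lambda^{2L+1}$, and the leaf's halo lies within $2\sqrt d$ of its centre. ∎

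### A.3 Errors cannot be cancelled

Run the schedule of Algorithm 2 on the tree. Each visited inner node has a uniform number of visited children. The number $N$ of rounds therefore satisfies
$$N\le n^L\tau,\qquad\mathbb EN=\Bigl(\frac{n+1}2\Bigr)^L\tau\ge2^{-L}n^L\tau.$$
Let $F_t$ be the function of the leaf visited in round $t$. For a real number $\sigma$, put
$$G_t(z)=F_t(z)-\sigma\xi_tz_d,\qquad g_t=-\nabla G_t.$$
In this subsection $\pi_t$ is any finitely supported measure on $\mathbb R^d$ of mass at most one. It may depend on the learner's coins and on everything drawn before $\xi_t$, including the current leaf.

The *error* at $z$ is the running sum of $\pi_t(z)g_t(z)$. Write $S_A(z)$ for its value when the visit to $A$ ends, and $S(z)$ for its value after round $N$. Let $\mathcal F_A$ be the history when the visit to $A$ ends, before the parent tosses its coin.

**Lemma 3 (Persistence).** Suppose that a node $A$ at level $m$ is visited, and that $z\in H_A$ is determined by $\mathcal F_A$. Then
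$$\mathbb E\bigl[|S(z)|\bigm|\mathcal F_A\bigr]\ge\frac{\gamma^m}n|S_A(z)|.$$

*Proof.* We use induction on $m$, and the root is immediate. Let $P$ be the parent of $A$ and let $x=S_A(z)$. By Lemma 2(b), $-\nabla F_t(z)$ lies in $K_m$ for the rest of the visit to $P$, and in $K_{<m}$ after it. The terms containing $\xi_t$ have conditional mean zero.

With probability at least $1/n$ the visit to $P$ ends at once. Given that event, the mean of $S(z)$ lies in the closure of $x+K_{<m}$. Jensen's inequality gives
$$\mathbb E\bigl[|S(z)|\bigm|\mathcal F_A\bigr]\ge\frac1n\operatorname{dist}(-x,K_{<m}).$$
Also $\mathbb E[S_P(z)\mid\mathcal F_A]\in x+K_m$. The induction hypothesis and Jensen's inequality give
$$\mathbb E\bigl[|S(z)|\bigm|\mathcal F_A\bigr]\ge\frac{\gamma^{m-1}}n\,\mathbb E\bigl[|S_P(z)|\bigm|\mathcal F_A\bigr]\ge\frac{\gamma^{m-1}}n\operatorname{dist}(-x,K_m).$$
By Lemma 1, one of the two distances is at least $\gamma|x|$. ∎

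The factor $1/n$ is paid only once, whatever the level. This is why a deep tree gives the sharp exponent.

Let $O$ be the total mass played outside the halo of the current leaf. Let $O_0$ be the total mass played outside the root's halo $H_0$. Define
$$V=\mathbb E\sum_{z\in H_0}|S(z)|+\mathbb EO_0.$$
For a node $A$ with parent $P$, define
$$\Delta_A=\sum_{z\in H_P}\Bigl|\sum_{t\in A}\pi_t(z)g_t(z)\Bigr|.$$
Here $t\in A$ ranges over the rounds of the visit to $A$, and $\Delta_A=0$ if there is no visit.

**Lemma 4 (Local errors reach the total).** We have $\sum_A\mathbb E\Delta_A\le Cn^3V$, where $A$ runs over all nodes but the root. We also have $\mathbb EO\le Cn^3V$.

*Proof.* When the visit to $A$ ends, the visit to its parent $P$ ends with probability at least $1/n$. Lemma 3 applied to $P$ gives, for every point $z\in H_P$ played so far,
$$|S_A(z)|\le\gamma^{-L}n^2\,\mathbb E\bigl[|S(z)|\bigm|\mathcal F_A\bigr].\tag{3}$$
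If $A$ lies on the leftmost path, its visit starts with all errors zero. Otherwise take the lowest node on the path to $A$ that is not a first child, and let $A^-$ be its previous sibling. If $A$ is visited, then so is $A^-$, and its visit ends exactly when that of $A$ starts. The halo of the parent of $A^-$ contains $H_P$, so (3) also holds for $A^-$ on $H_P$.

The inner sum in $\Delta_A$ is the error at the end of the visit less the error at its start. Hence
$$\mathbb E\Delta_A\le2\gamma^{-L}n^2\,\mathbb E\sum_{z\in H_P}|S(z)|.$$
Each parent has $n$ children, and halos at one level are disjoint. Summing over the $L$ levels proves the first claim.

A point outside the current leaf's halo lies either outside $H_0$, or in $H_P\setminus H_A$ for a node $A$ on the current path with parent $P$. The vector $u_A(z)$ is a fixed function of $z$, and the signs have mean zero. So Lemma 2(a) gives
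$$\mathbb E\sum_{t\in A}\pi_t(H_P\setminus H_A)\le\mathbb E\sum_{z\in H_P\setminus H_A}\Bigl\langle u_A(z),\sum_{t\in A}\pi_t(z)g_t(z)\Bigr\rangle\le\mathbb E\Delta_A.$$
Thus $\mathbb EO\le\mathbb EO_0+\sum_A\mathbb E\Delta_A$. ∎

**Lemma 5 (Noise).** Let $\nu_t\in[0,1]$ be fixed before $\xi_t$, with $\mathbb E\sum_{t\le N}\nu_t\ge\mathbb EN/8$. For each leaf $A$ put $\Xi_A=\sum_{t\in A}\nu_t\xi_t$. Then
$$\sum_A\mathbb E|\Xi_A|\ge\frac{\mathbb EN}{900\sqrt\tau}.$$

*Proof.* By the Cauchy–Schwarz inequality, $\sum_A\mathbb E\Xi_A^2=\mathbb E\sum_t\nu_t^2\ge\mathbb EN/64$. Given the history at the start of a leaf, the $i$th round raises the fourth moment of the partial sum by at most $6(i-1)+1$. That moment ends at most $3\tau^2$, so $\sum_A\mathbb E\Xi_A^4\le3\tau\,\mathbb EN$. Hölder's inequality gives
$$\sum_A\mathbb E|\Xi_A|\ge\frac{(\sum_A\mathbb E\Xi_A^2)^{3/2}}{(\sum_A\mathbb E\Xi_A^4)^{1/2}}\ge\frac{\mathbb EN}{512\sqrt{3\tau}}.\qquad∎$$

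**From errors to swaps.** Suppose the actions lie in a convex set that contains every point within distance one of $H_0$. Fix $\rho\in(0,1]$. Move each $z\in H_0$ by $\rho$ in the direction of $S(z)$, and leave it in place if $S(z)=0$. Move each $z\notin H_0$ by $\rho$ toward the root's box. Both moves stay in the set.

The second move is a fixed function of $z$, so the signs contribute nothing to its mean. By parts (a) and (c) of Lemma 2, the expected saving on the losses $G_t$ is at least
$$\rho V-C_0\rho^2\,\mathbb EN.\tag{4}$$
If $V\ge c\,n^{-3}\,\mathbb EN$, taking $\rho$ to be a small multiple of $n^{-3}$ makes (4) at least a constant times $n^{-6}\,\mathbb EN$.

### A.4 Proofs of Theorems 2 and 3

In all three cases the loss in round $t\le N$ is
$$\ell_t(p)=\epsilon F_t(J(p))-\frac{\xi_tp_d}2,\qquad\epsilon=c_0M^{-s},\qquad M=3a_0\asymp k^L.$$
Here $c_0$ is a small constant, $J$ is a map chosen below, and $s=2$ for Theorem 3. We first show in each case that every learner has
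$$\mathbb ER_N\ge c\,\epsilon\,n^{-6}\,\mathbb EN.\tag{5}$$

**Convex losses.** Use the flat tree, the Huber profile and
$$J(p)=(Mp_1,\dots,Mp_{d-1},(L+2)p_d).$$
By Lemma 2(c), the gradient of $F_t\circ J$ is bounded by $CM$ and is $CM^2$-Lipschitz. Between points at distance $r$ it changes by at most $C\min(M,M^2r)\le CM^sr^{s-1}$. So $\ell_t\in\mathcal C_s$ when $c_0$ is small.

We have $\ell_t=\epsilon\,G_t\circ J$ with $\sigma=1/(2\epsilon(L+2))$, and $J(\mathcal K)$ contains every point within distance one of $H_0$. Take
$$\tau=\Bigl\lfloor\Bigl(\frac{\sigma}{900(C_0+1)}\Bigr)^2\Bigr\rfloor,\tag{6}$$
so that $\tau\asymp M^{2s}$. Apply Appendix A.3 to the image of $\pi_t$ under $J$.

If $\mathbb EO\ge\mathbb EN/2$, Lemma 4 gives $V\ge c\,n^{-3}\,\mathbb EN$. Otherwise let $\nu_t$ be the mass played in the current leaf's halo. For a leaf $A$, the triangle inequality and Lemma 2(c) give $\Delta_A\ge\sigma|\Xi_A|-C_0\sum_{t\in A}\nu_t$. By Lemma 5 and (6), the leaves alone give $\sum_A\mathbb E\Delta_A\ge\mathbb EN$. Lemma 4 again gives $V\ge c\,n^{-3}\,\mathbb EN$. In both cases (4) proves (5).

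**Strongly convex losses.** Use the solid tree, the quadratic profile and $J(p)=Mp$. On $\mathcal K$ the gradient of $F_t\circ J$ is bounded by $CM^2$ and is $CM^2$-Lipschitz. The function is $M^2$-strongly convex. So $\ell_t\in\mathcal S_{c_0}$ when $c_0$ is small. Now $\sigma=1/(2\epsilon M)$, and (6) gives $\tau\asymp M^2$. The preceding argument proves (5) without change.

**Losses without convexity.** Here we fold the cube so that it holds two copies of the tree. Use the solid tree, the Huber profile, $\tau=\lfloor\epsilon^{-2}\rfloor$ and
$$J(p)=M\bigl(p_1,\dots,p_{d-1},\Psi(p_d)\bigr),\qquad\Psi(x)=\begin{cases}8x^2-3/2,&|x|\le1/4,\\4|x|-2,&|x|\ge1/4.\end{cases}$$
The derivative of $\Psi$ is bounded and Lipschitz, so $\ell_t\in\mathcal L_s$ as before.

The map $J$ sends each half of the cube, $\pm p_d\ge0$, bijectively onto one box containing $[-M,M]^d$. We assign the points with $p_d=0$ to the upper half. The part of a half that maps onto $[-M,M]^d$ has $|p_d|\ge1/4$. On that part $\ell_t=\epsilon\,G_t\circ J$ up to a term free of $p$, with $\sigma=\pm1/(8\epsilon M)$. Apply Appendix A.3 to each half, and let $O$ and $V$ be the sums over the two halves.

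Suppose $\mathbb EO\ge\mathbb EN/2$. Then $V\ge c\,n^{-3}\,\mathbb EN$ by Lemma 4. Make the swaps behind (4) within each half. The moves from $H_0$ stay in $[-M,M]^d$. The other moves are fixed functions of the point, so the noise again contributes nothing to their mean. This proves (5).

Otherwise we use the reflection $p_d\mapsto-p_d$, which saves $-\xi_tp_d$ in round $t$. For each leaf $A$ and each half, group the points of that half which $J$ sends into $H_A$. The groups are disjoint. Put
$$B^\pm_{A,t}=\sum_{i\le t}\xi_i\sum_{p\text{ in the group}}\pi_i(p)|p_d|.$$
This is a martingale of mean zero, and reflecting the group saves $\mp B^\pm_{A,N}$. Reflect exactly the groups with a positive saving. With $B_A=B_A^++B_A^-$, this gives
$$\mathbb ER_N\ge\frac12\sum_A\bigl(\mathbb E|B^+_{A,N}|+\mathbb E|B^-_{A,N}|\bigr)\ge\frac12\sum_A\mathbb E|B_{A,N}|.$$

Let $\Xi_A$ be the increment of $B_A$ during the visit to $A$. Since $|B_A|$ is a submartingale, optional stopping at the start and end of the visit gives $\mathbb E|\Xi_A|\le2\,\mathbb E|B_{A,N}|$. The coefficient $\nu_t$ of $\xi_t$ in $\Xi_A$ is at most one, and at least a quarter of the mass played in the current leaf's halo. So Lemma 5 applies and gives $\mathbb ER_N\ge\mathbb EN/(3600\sqrt\tau)\ge c\,\epsilon\,\mathbb EN$. This proves (5).

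**A fixed horizon.** Suppose $n^L\tau\le T$. After round $N$, the adversary draws one of the $2d$ losses
$$\ell^\circ(p)=\frac{|p|^2}{4d}\pm\frac{p_i}2,\qquad1\le i\le d,$$
uniformly and repeats it until round $T$. These losses lie in $\mathcal S_{1/(2d)}$ and in every $\mathcal C_s$.

The quadratic term is $1/(2\sqrt d)$-Lipschitz on $\mathcal K$. Any two points $p,p'$ differ by at least $|p-p'|/\sqrt d$ in some coordinate. So $\ell^\circ(p')\le\ell^\circ(p)$ with probability at least $1/(2d)$.

Take an optimal swap $\phi$ for the first $N$ rounds, under which every point has a nonnegative saving. Keep $\phi(p)$ where $\ell^\circ(\phi(p))\le\ell^\circ(p)$, and leave the other points in place. The later rounds cannot lower the saving of this swap. Hence $\mathbb ER_T\ge\mathbb ER_N/(2d)$.

**The exponents.** Given a large $T$, take the largest $k$ with $n^L\tau\le T$. Since $n^L\tau$ is within constant factors of a fixed power of $k$, we have $\mathbb EN\asymp n^L\tau\asymp T$. Also $n\le T^{1/L}$, so (5) gives
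$$\mathbb ER_T\ge c\,\epsilon\,T^{1-6/L}.$$
With $n^L\asymp M^{d'}$, the three cases have the following orders.

| class | $T$ | $\epsilon$ | $\epsilon T$ |
|---|---|---|---|
| $\mathcal C_s$ | $M^{d-1+2s}$ | $M^{-s}$ | $T^{(d-1+s)/(d-1+2s)}$ |
| $\mathcal L_s$ | $M^{d+2s}$ | $M^{-s}$ | $T^{(d+s)/(d+2s)}$ |
| $\mathcal S_\mu$ | $M^{d+2}$ | $M^{-2}$ | $T^{d/(d+2)}$ |

Choose $L\ge6/\zeta$ and $\mu_0=\min\{c_0,1/(2d)\}$. The adversary never looks at the learner's play, so it is oblivious. This proves Theorems 2 and 3. ∎
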